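# Optimal Adaptive Sampling for Black-Box Risk-Averse Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Adaptive sampling can make a learner built for the *average* loss control the *Conditional Value-at-Risk* (CVaR), its mean loss on the worst $\alpha$ fraction of the population. We determine how much data this costs when only the learner's learning curve is known. Suppose that it reaches excess average loss $\epsilon$ with $m$ examples, and $\epsilon m/k$ with $k\le m$ examples. Boosting on fresh data reaches excess CVaR $O(\epsilon)$ with $\tilde O(m/(\alpha\epsilon^2))$ examples. We give an efficient sampler that needs only $\tilde O(m/(\alpha\epsilon))$ for *every proper learner*. It assumes no uniform convergence, convexity, stability or regret bound. The main step is a contraction principle for learnability: smooth risk-averse objectives cost only a polylogarithmic factor more data than the mean. Both CVaR bounds are optimal up to logarithms. No sampler needs fewer examples for all proper learners, and no algorithm of any kind beats boosting for all improper ones.

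## 1 Introduction

When failures on a small part of the population matter, a low average loss is not enough. Curi, Levy, Jegelka and Krause (2020) proposed to keep the usual training algorithm and change only the examples it sees. Their Ada-CVaR sampler gradually shifts weight to hard examples. Its population guarantee requires a finite or VC class, although its motivating models, deep networks, are poorly described by such bounds.

This raises a basic question. *If a learner generalizes on average, for whatever reason, how much more data does it need to generalize in the tail?*

We answer it for arbitrary bounded losses. The answer depends on whether the learner is *proper*, meaning that it competes with every model it can output.

| Learner | Objective | Examples that suffice | Examples needed in the worst case |
|---|---|---|---|
| proper | smooth risk | $\tilde O(m)$ | |
| proper | CVaR | $\tilde O(m/(\alpha\epsilon))$ | $\tilde\Omega(m/(\alpha\epsilon))$, for every sampler |
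| improper | CVaR | $\tilde O(m/(\alpha\epsilon^2))$, by boosting | $\Omega(m/(\alpha\epsilon^2))$, for every algorithm |

Our algorithm, Bag-CVaR, reweights one data set many times using out-of-bag losses (Section 4). We show that its weights reveal little about the data (Section 4.1) and that properness leaves few near-optimal models (Section 4.2). These facts give the guarantees (Section 4.3). Section 5 gives the lower bounds.

## 2 Related Work

**Generalization for the CVaR.** Existing bounds use the capacity of the class (Curi et al., 2020; Lee et al., 2020), a PAC-Bayesian prior (Mhammedi et al., 2020), or convexity (Soma and Yoshida, 2020; Levy et al., 2020). Zhai et al. (2021) boost a black-box learner and bound its training CVaR. Like them and Chen et al. (2017), we output an ensemble. Learning is possible without uniform convergence (Shalev-Shwartz et al., 2010), so capacity bounds do not settle our question.

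**Sample Overhead of Boosting.** Boosting by filtering and smooth boosting (Freund, 1995; Servedio, 2003) can pay for a fresh training set in each of quadratically many rounds. Blanc et al. (2024) prove that smooth weak-to-strong boosting needs this quadratic overhead. Theirs is the closest lower bound to ours, though it concerns learners that succeed only on smooth distributions. Agnostic boosters that reuse data rely on a capacity bound for the base class (Ghai and Singh, 2024; da Cunha et al., 2026). To our knowledge, ours is the first CVaR reduction that beats the quadratic overhead using only a learning curve.

**Techniques.** We use out-of-bag estimates (Breiman, 1996), Frank–Wolfe steps (Jaggi, 2013) and distribution-dependent priors (Catoni, 2007). The idea of running a learner on an empirical distribution appears in Shalev-Shwartz et al. (2010), and in reductions to leave-one-out learning (Asilis et al., 2024; see also Dughmi et al., 2024). One lower bound uses point–line authentication codes (Gilbert et al., 1974).

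## 3 Problem Statement

We identify a model with its loss function $g:\mathcal Z\to[0,1]$. Let $\mathcal G$ be the set of models and $\mathcal H\subseteq\mathcal G$ the benchmark class. We take $\mathcal Z$ and $\mathcal G$ finite to avoid measurability questions. No bound depends on their sizes. We write $Qf=\mathbb E_{z\sim Q}f(z)$, and $C$ for universal constants that may change between lines.

**CVaR of an ensemble.** For the unknown data distribution $P$ (Rockafellar and Uryasev, 2000),
$$\mathbb C^\alpha[f]=\max_{Q\le P/\alpha}Qf=\min_{\nu\in\mathbb R}\ \nu+\tfrac1\alpha P(f-\nu)_+ .$$
An *ensemble* is a distribution over models. Its loss on $z$ is the expected loss of a random member. Our benchmark is the best element of $\mathcal F=\operatorname{conv}\mathcal H$, so the *excess CVaR* of $f$ is $\mathbb C^\alpha[f]-\min_{f'\in\mathcal F}\mathbb C^\alpha[f']$.

For convex losses, averaging the parameters turns an ensemble into one model that is at least as good. In general, ensembles are unavoidable. Take two equally likely examples and models with losses $(0,1)$, $(1,0)$ and $(0.6,0.6)$. Weighted risk minimization never returns the third model, and the other two have $\mathbb C^{1/2}=1$.

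**Learning with a black box.**

**Assumption 1** ($(m,\epsilon)$-learner). Let $1/m\le\epsilon\le1$. The learner $A$ is a randomized map from finite sequences of examples to $\mathcal G$. For every distribution $Q$, every $1\le k\le m$, and $S\sim Q^k$,
$$\mathbb E\,Q A(S)\le\min_{h\in\mathcal H}Qh+\epsilon m/k .$$
We call $A$ *proper* if $\mathcal G=\mathcal H$.

A learning curve $(d/k)^p$ with $d\ge1$ and $0<p\le1$ satisfies this for every $m\ge d$, with $\epsilon=(d/m)^p$. The standard boosting argument gives our baseline.

**Proposition 1.** *Given any $(m,\epsilon)$-learner, $O\big(\frac{m}{\alpha\epsilon^2}\log\frac2\alpha\big)$ examples suffice for expected excess CVaR $O(\epsilon)$.*

*Proof.* See Appendix A.5. ∎

**Challenges for data reuse.** To improve on this, we train many models on the same data. The sampling weights then depend on the whole data set, so even a held-out example is no longer independent of the model. A sample compression bound controls this dependence, but it asks for about $m/\epsilon^2$ examples to evaluate just one model to accuracy $\epsilon$.

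Our starting point is that, for a *smooth* objective, the weights approach a fixed function of each example. Such weights reveal nothing about the other examples.

## 4 Bag-CVaR: Out-of-Bag Adaptive Sampling

Call a family of convex functions $\phi_z:[0,1]\to\mathbb R$ *admissible* if each $\phi_z'$ is 1-Lipschitz with values in $[\frac12,1]$. Extend each $\phi_z$ to $\mathbb R$ along its tangents at the endpoints, and write $\phi(f)$ for $z\mapsto\phi_z(f(z))$. We first minimize the smooth risk $Q\phi(f)$. For example, $\phi_z(u)=2e^{(u-1)/2}$ corresponds to the entropic risk $2\log Qe^{f/2}$.

For a list $T$ of examples, let $B(T)$ draw $\lceil|T|/2\rceil$ of them with replacement and run $A$. Here $A$ ignores all inputs after the first $m$. Let $\kappa\le\frac12$ be a small universal constant, fixed in Appendix A.4.

> **Algorithm 1 (out-of-bag sampler).**
> **Input:** a pool $z_1,\dots,z_{n_0}\sim Q$ and an admissible $\phi$. Set $u_0=0\in\mathbb R^{n_0}$.
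> For $t=1,\dots,R=\lceil1/\epsilon\rceil$:
> 1. **Sampler:** set $v_{t,i}=\phi'_{z_i}(u_{t-1,i})$. Put each index in the bag $J_t$ independently with probability $\kappa^2$. Put each $i\in J_t$ in $T_t$ independently with probability $v_{t,i}/2$.
> 2. **Learner:** train $g_t=B(T_t)$.
> 3. **Sampler:** set $\omega_{t,i}=\mathbf 1\{i\notin J_t\}/(1-\kappa^2)$ and $a_{t,i}=\omega_{t,i}\,g_t(z_i)$. Update $u_t=\frac{t-1}{t+1}u_{t-1}+\frac2{t+1}a_t$.
>
> **Output:** $\hat f=\sum_{s\le R}\lambda_{R,s}\,g_s$, where $\lambda_{t,s}=\frac{2s}{t(t+1)}$.

### 4.1 Sampler Algorithm

Let $\hat Q$ denote the average over pool indices. Let $f^\star$ minimize $Q\phi(f)$ over $\mathcal F$, and define
$$v^\star=\phi'(f^\star),\qquad D(u)=\phi(u)-\phi(f^\star)-v^\star\,(u-f^\star),\qquad \beta_t=\mathbb E\,\hat Q D(u_t).$$
The bias of an out-of-bag estimate is controlled by how far the sampler is from convergence.

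**Lemma 1.** *For any fixed map $g\mapsto\psi_g\in[-1,1]^{\mathcal Z}$ and $n_0\ge m$,*
$$\big|\mathbb E[\hat Q(\omega_t\psi_{g_t})-Q\psi_{g_t}]\big|\le C\kappa\big(\mathbb E\,Q\psi_{g_t}^2+\beta_{t-1}+\epsilon\big).$$

*Proof.* See Appendix A.1. ∎

This handles functions with second moment $O(\epsilon)$. For larger fluctuations we need properness.

### 4.2 Learner Algorithm

Throughout this subsection, $A$ is a proper $(m,\epsilon)$-learner. Put $m_1=m\lceil\log_2(2m)\rceil$ and $\mathrm{OPT}(T)=\min_{g\in\mathcal G}\sum_{z\in T}g(z)$.

**Lemma 2.** *Let $T=(z_1,\dots,z_k)$.*

*(a) If $T\sim Q^k$, then $\mathbb E\,\mathrm{OPT}(T)\ge k\min_gQg-5\epsilon(k+m_1)$.*

*(b) If $T$ is fixed and $I$ is a uniformly random sublist of size $j$, then $\mathbb E\,\mathrm{OPT}(I)\ge\frac jk\mathrm{OPT}(T)-5\epsilon(j+m_1)$.*

*(c) If $T$ is fixed, then $\sum_i\mathbb E\,B(T\setminus i)(z_i)\le\mathrm{OPT}(T)+10\epsilon(k+m_1)$.*

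*Proof.* See Appendix A.2. ∎

The class may have arbitrarily large capacity. Its near-minimizers do not, at scales above $\sqrt\epsilon$.

**Lemma 3.** *There is a universal $C_0$ such that the following holds for every $Q$, every $\delta\ge\epsilon$ and every $s^2\ge C_0\delta$. If $f_1,\dots,f_M\in\mathcal F$ satisfy $Qf_j\le\min_gQg+\delta$ and are $s$-separated in $L_2(Q)$, then $\log M\le Cm_1\delta^2/s^2$.*

*Proof sketch.* Too many separated near-minimizers would let a random half of a sample be fitted too well, contradicting Lemma 2(b). See Appendix A.3. ∎

### 4.3 Guarantees for Risk-Averse Learning

**Theorem 1** (Contraction principle for learnability). *Let $A$ be a proper $(m,\epsilon)$-learner and let $\phi$ be admissible. For every $Q$, Algorithm 1 with $n_0=\lceil Cm\log^4(2m)\rceil$ satisfies*
$$\mathbb E\,Q\phi(\hat f)\le\min_{f\in\mathcal F}Q\phi(f)+C\epsilon .$$

*Proof sketch.* Lemma 3 splits each model into a low-complexity part and a low-variance residual. Chaining handles the first and Lemma 1 handles the second. The errors are a small fraction of the quantities being bounded, so an induction closes. See Appendix A.4. ∎

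Bag-CVaR reduces the CVaR to $\tilde O(1/\epsilon)$ smooth problems. Let $\Psi(x)=\log(1+\alpha e^x)$. Its derivative has the logistic form of the approximate DPP marginals used by Curi et al. Let $\bot$ be a dummy example on which every model has loss zero. Dummies are deleted before $A$ is run.

> **Algorithm 2 (Bag-CVaR).** Set $\eta=\frac12$ and $L=\lceil\log(e/\alpha)/(\eta\epsilon)\rceil$. Draw $L$ batches of $\lceil4n_0/\alpha\rceil$ examples.
> For each $\nu\in\epsilon\mathbb Z\cap[0,2]$, set $G_0=0$ and, for $j=1,\dots,L$:
> 1. Set $w=\Psi'(G_{j-1}+\eta(1-\nu))$ and $\phi_z(u)=\Psi(G_{j-1}(z)+\eta(u-\nu))/(\eta w(z))$, with $\phi_\bot(u)=u$.
> 2. Keep each $z$ in batch $j$ with probability $w(z)/2$, replace it by $\bot$ with probability $\alpha/2$, and otherwise discard it.
> 3. Run Algorithm 1 on the first $n_0$ survivors to get $f_j$. If there are too few, set $f_j=A(\emptyset)$. Put $G_j=G_{j-1}+\eta(f_j-\nu)$.
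>
> Let $\bar f_\nu=\frac1L\sum_jf_j$ and $V_\nu=\nu+\epsilon+\frac1\alpha P(\bar f_\nu-\nu-\epsilon)_+$. Estimate every $V_\nu$ on the same $\lceil C\log(2/\epsilon)/(\alpha\epsilon^2)\rceil$ new examples.
> **Output:** the $\bar f_\nu$ with the smallest estimate.

**Theorem 2** (Population guarantee). *For every proper $(m,\epsilon)$-learner, every $\alpha\in(0,1]$ and every $P$, Bag-CVaR has expected excess CVaR $O(\epsilon)$. It uses*
$$O\Big(\frac m{\alpha\epsilon}\log^4(2m)\log\frac2\alpha\Big)$$
*examples and makes $O(\epsilon^{-3}\log\frac2\alpha)$ calls to $A$, each on at most $m$ examples.*

*Proof.* See Appendix A.5. ∎

Choosing the largest affordable $m$ converts learning curves for the mean into learning curves for the tail.

**Corollary 1.** *If a proper learner has excess average loss at most $(d/k)^p$ for all $Q$ and $k$, with $d\ge1$ and $0<p\le1$, then $n$ examples give expected excess CVaR $\tilde O\big((d/(\alpha n))^{p/(1+p)}\big)$.*

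Proposition 1 gives only the exponent $p/(1+2p)$. For $p=1$, our rate is $\tilde O(\sqrt{d/(\alpha n)})$, with $d$ read off the learning curve.

## 5 Lower Bounds

A *sampler* for $A$ is any algorithm that outputs an ensemble of models returned by $A$ on sequences of examples from its sample. It may repeat examples, call $A$ arbitrarily often, and even know $P$. Bag-CVaR is a sampler.

**Theorem 3.** *For every $K\ge1$ there is $c_K>0$ with the following property. Let $\epsilon\le c_K$, $m\ge\epsilon^{-2}$ and $\alpha\le\frac12$. In each case below, there is a problem with a learner whose excess average loss is at most $\epsilon\sqrt{m/k}$ for all $Q$ and all $1\le k\le m$.*

*(a) The learner is proper. For some $P$, every sampler with $n\le c_Km/(\alpha\epsilon\log\frac1\epsilon)$ examples has expected excess CVaR at least $K\epsilon/100$.*

*(b) The learner is improper. Every algorithm that outputs an ensemble over $\mathcal G$ from $n\le c_Km/(\alpha\epsilon^2)$ examples has expected excess CVaR at least $K\epsilon/100$ for some $P$.*

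*Proof sketch.* In both problems, models carry noise that is harmless on average but costly in the tail. An ensemble can only average the noise patterns that its sample supplies, and there are too few of them. See Appendix A.6. ∎

## 6 Conclusions

For a black-box learner, the worst-case data overhead of risk-averse adaptive sampling is $\tilde\Theta(1/(\alpha\epsilon))$ in the proper case and $\tilde\Theta(1/(\alpha\epsilon^2))$ in general. Smooth risk aversion is nearly free for proper learners.

Extra structure can still help. For VC classes and convex Lipschitz losses, the known $n^{-1/2}$ rates are better than Corollary 1 with $p=\frac12$. Theorem 3(a) concerns samplers, and its learner stops improving at accuracy of order $\epsilon$. We leave open whether other algorithms, or learning curves that keep decreasing, allow a smaller overhead in the proper case.

## Broader Impact

These results bound the data needed to protect unidentified subpopulations using an existing training pipeline. For non-convex losses, the guarantee concerns each example's expected loss under the ensemble. Individual members may still perform badly on it.

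## References

- Asilis, Devic, Dughmi, Sharan, Teng. Regularization and optimal multiclass learning. COLT, 2024.
- Blanc, Hayderi, Koch, Tan. The sample complexity of smooth boosting and the tightness of the hardcore theorem. arXiv:2409.11597, 2024.
- Breiman. Out-of-bag estimation. Technical report, UC Berkeley, 1996.
- Catoni. *PAC-Bayesian Supervised Classification*. IMS, 2007.
- Chen, Lucier, Singer, Syrgkanis. Robust optimization for non-convex objectives. NeurIPS, 2017.
- Curi, Levy, Jegelka, Krause. Adaptive sampling for stochastic risk-averse learning. NeurIPS, 2020.
- da Cunha, Høgsgaard, Paudice. Sample-near-optimal agnostic boosting with improved running time. arXiv:2601.11265, 2026.
- Dughmi, Kalayci, York. Is transductive learning equivalent to PAC learning? arXiv:2405.05190, 2024.
- Freund. Boosting a weak learning algorithm by majority. *Information and Computation*, 1995.
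- Ghai, Singh. Sample-efficient agnostic boosting. NeurIPS, 2024.
- Gilbert, MacWilliams, Sloane. Codes which detect deception. *Bell System Technical Journal*, 1974.
- Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Jaggi. Revisiting Frank–Wolfe. ICML, 2013.
- Lee, Park, Shin. Learning bounds for risk-sensitive learning. NeurIPS, 2020.
- Levy, Carmon, Duchi, Sidford. Large-scale methods for distributionally robust optimization. NeurIPS, 2020.
- Meir, Zhang. Generalization error bounds for Bayesian mixture algorithms. *JMLR*, 2003.
- Mhammedi, Guedj, Williamson. PAC-Bayesian bound for the conditional value at risk. NeurIPS, 2020.
- Rockafellar, Uryasev. Optimization of conditional value-at-risk. *Journal of Risk*, 2000.
- Servedio. Smooth boosting and learning with malicious noise. *JMLR*, 2003.
- Shalev-Shwartz, Shamir, Srebro, Sridharan. Learnability, stability and uniform convergence. *JMLR*, 2010.
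- Soma, Yoshida. Statistical learning with conditional value at risk. arXiv preprint, 2020.
- Talagrand. *Upper and Lower Bounds for Stochastic Processes*. Springer, 2014.
- Zhai, Dan, Suggala, Kolter, Ravikumar. Boosted CVaR classification. NeurIPS, 2021.

## A Omitted Proofs

Throughout, $\sigma_i$ are independent uniform signs. Besides standard concentration inequalities, we use two results.

*Sudakov minoration* (Talagrand, 2014, Chapter 5). If $x^1,\dots,x^N\in[-1,1]^k$ are $a$-separated in $\ell_2$, then
$$\mathbb E\max_j\sum_i\sigma_ix^j_i\ge C^{-1}\min\{a\sqrt{\log N},\,a^2\}.$$

*Contraction with offsets* (Meir and Zhang, 2003, Lemma 5). For $\ell$-Lipschitz functions $\varphi_i$ and arbitrary offsets $c_\tau$,
$$\mathbb E\sup_\tau\Big[\sum_i\sigma_i\varphi_i(x_i^\tau)+c_\tau\Big]\le\mathbb E\sup_\tau\Big[\ell\sum_i\sigma_ix^\tau_i+c_\tau\Big].$$

For each $z$, the function $D$ is nonnegative and 1-smooth on $\mathbb R$. Hence
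$$D'(x)^2\le2D(x),\qquad D(x+y)\le2D(x)+y^2.\tag{1}$$

### A.1 Proof of Lemma 1

Consider a reference experiment in which round $t$ uses $v^\star(z_i)$ in place of $v_{t,i}$. The Bernoulli divergence satisfies $\mathrm{kl}(a,b)\le(a-b)^2/(b(1-b))$, and $v_t-v^\star=D'(u_{t-1})$. By (1), the KL divergence of the true experiment from the reference, through round $t$, is
$$\mathbb E\sum_{i\in J_t}\mathrm{kl}\big(\tfrac12v_{t,i},\tfrac12v^\star(z_i)\big)\le2\kappa^2n_0\,\mathbb E\,\hat Q(v_t-v^\star)^2\le4\kappa^2n_0\beta_{t-1}.$$

Write $\psi=\psi_{g_t}$ and $X=\sum_{i\notin J_t}(\psi(z_i)-Q\psi)$. In the reference experiment, given $J_t$, the examples outside $J_t$ are i.i.d. and independent of $g_t$. Since $e^x\le1+x+x^2$ for $|x|\le1$, the reference expectation of $\exp(\pm\kappa X-\kappa^2n_0Q\psi^2)$ is at most one. The Donsker–Varadhan inequality then gives, in the true experiment,
$$|\mathbb EX|\le\kappa n_0\,\mathbb E\,Q\psi^2+4\kappa n_0\beta_{t-1}.$$

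Finally,
$$\hat Q(\omega_t\psi)-Q\psi=\frac X{(1-\kappa^2)n_0}+(\hat Q\omega_t-1)Q\psi .$$
We have $\mathbb E(\hat Q\omega_t-1)^2\le2\kappa^2/n_0$. So the last term has expected magnitude at most $\kappa\,\mathbb E\,Q\psi^2+\kappa/n_0$, and $1/n_0\le\epsilon$. ∎

### A.2 Proof of Lemma 2

For $k\ge1$, let $W(k)=2\epsilon k+3\epsilon m\log_2(2k)$. Since $\log_2(k/m)\le k/m$, we have $W(k)\le5\epsilon(k+m_1)$. We prove (a), (b) and (c) with errors $W(k)$, $W(j)$ and $2W(k)$. Lists of size at most one are trivial, because $W(1)\ge1$.

Fix $T$ with $k\ge2$. Run $A$ on $\lfloor k/2\rfloor$ uniform draws from $T$. Let $g$ be its output and $I$ the set of indices drawn. Assumption 1 for the empirical distribution gives
$$\mathbb E\sum_ig(z_i)\le\mathrm{OPT}(T)+\epsilon k+3\epsilon m.$$
Properness gives $\sum_{i\in I}g(z_i)\ge\mathrm{OPT}(I)$. Therefore
$$\mathbb E\,\mathrm{OPT}(I)+\mathbb E\sum_{i\notin I}g(z_i)\le\mathrm{OPT}(T)+W(k)-W(k/2).\tag{2}$$

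(a) Average (2) over $T\sim Q^k$. Given the drawn indices, the examples outside $I$ are independent of $g$, and $1\le|I|\le k/2$. By induction on $k$, the left side is at least $k\min_gQg-W(k/2)$.

(b) We use the coupling of Hoeffding (1963). To generate $j$ independent draws from $T$, take a randomly ordered sublist of size $j$ and apply an independent pattern of repetitions. Each member of the sublist has conditional expected multiplicity one. Since OPT is concave in the multiplicities, its expectation on the sublist is at least its expectation on the independent draws. Now apply (a).

(c) Let $\pi=\Pr(i\notin I)\ge\frac12$. Given its size, $I$ is uniform, so (b) gives
$$\mathbb E\,\mathrm{OPT}(I)\ge(1-\pi)\mathrm{OPT}(T)-W(k/2).$$
Given $i\notin I$, the model $g$ has the law of $B(T\setminus i)$. Substitute both facts into (2) and divide by $\pi$. ∎

### A.3 Proof of Lemma 3

Assume $M\ge2$ and put $k=m_1$, so that $ks^2\ge C_0$. Retain $M'=\min\{M,\lfloor e^{ks^2/32}\rfloor\}\ge2$ of the functions, and draw $T\sim Q^k$.

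By the multiplicative Chernoff bound, all retained pairs satisfy $\sum_{z\in T}(f_j-f_l)^2(z)\ge ks^2/2$, except with probability $M'^2e^{-ks^2/8}\le\frac14$.

The gaps $\sum_{z\in T}f_j(z)-\mathrm{OPT}(T)$ are nonnegative. By Lemma 2(a), each has mean at most $11k\delta$. Their average is therefore at most $22k\delta$ with probability at least $\frac12$.

Fix $T$ with both properties. At least $\frac34M'\ge\sqrt{M'}$ functions have gap at most $88k\delta$. With $I=\{i:\sigma_i=-1\}$, each of these satisfies
$$\sum_i\sigma_if_j(z_i)\le88k\delta+\mathrm{OPT}(T)-2\,\mathrm{OPT}(I).$$
By Lemma 2(b), the right side has mean at most $108k\delta$. Sudakov minoration gives
$$\min\Big\{\sqrt{ks^2\log M'},\ ks^2\Big\}\le Ck\delta,$$
with $C$ independent of $C_0$. For large $C_0$, the second entry exceeds the right side, so $\log M'\le C^2k\delta^2/s^2$. This is at most $C^2ks^2/C_0^2<\log\lfloor e^{ks^2/32}\rfloor$. Hence $M'=M$. ∎

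### A.4 Proof of Theorem 1

Define the affine function $\Delta(f)=\epsilon+Q\big(v^\star(f-f^\star)\big)$. First-order optimality gives $\Delta\in[\epsilon,2]$ on $\mathcal F$. The excess risk of $f$ is $\Delta(f)-\epsilon+QD(f)$. Below, $C$ does not depend on $\kappa$.

**Lemma 4.** *If $n_0\ge C_\kappa m\log^4(2m)$, there is a map $g\mapsto g^\circ\in\mathcal F$, independent of the pool, such that*
$$Q(g-g^\circ)^2\le C\Delta(g),\qquad \mathbb E\max_{g\in\mathcal G}\Big[\hat Q\big(\sigma(g^\circ-f^\star)\big)-\kappa\Delta(g)\Big]\le\kappa\epsilon .$$

*Proof.* Fix $\delta=2^j\epsilon\le4$ with $j\ge0$, and put $s_l=2^l\sqrt{4C_0\delta}$ for $l\ge0$. Let $N_l\ni f^\star$ be a maximal $s_l$-separated subset of $\{f\in\mathcal F:\Delta(f)\le\delta\}$ in $L_2(Q)$.

Apply Lemma 3 to the distribution proportional to $v^\star Q$, whose density lies in $[\frac12,2]$. It gives $\log|N_l|\le H_l:=Cm_1\delta^2/s_l^2$, and $H_l\le Cm_1\delta$. Once $s_l>1$ we have $N_l=\{f^\star\}$, so there are $O(\log n_0)$ levels.

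Link each element of $N_l$ to a nearest element of $N_{l+1}$. If $|N_l|=1$, the difference vanishes. Otherwise $H_l\ge\log2$. By Bernstein's inequality, with probability $1-n_0^{-3}$, every difference $\psi$ at this level then satisfies
$$\hat Q(\sigma\psi)\le Cs_l\sqrt{\frac{H_l\log n_0}{n_0}}+C\frac{H_l\log n_0}{n_0}\le C\delta\sqrt{\frac{m_1\log n_0}{n_0}} .$$

Given $g$, take the least such $\delta\ge\Delta(g)$, and let $g^\circ$ be a nearest element of its $N_0$. This proves the first claim. Summing over links,
$$\hat Q\big(\sigma(g^\circ-f^\star)\big)\le C\Delta(g)\sqrt{m_1\log^3n_0/n_0}\le\kappa\Delta(g)$$
for all $g$, except with probability $O(n_0^{-3}\log^2n_0)\le\kappa\epsilon$. On that event the maximum is at most one. ∎

We now prove the theorem in four steps.

**Step 1: optimization.** Condition on the pool and the past. Indices enter $T_t$ independently with probabilities $\kappa^2v_{t,i}/2$, and $\mathbb Ea_{t,i}=\mathbb E\,B(T_t\setminus i)(z_i)$. By Lemma 2(c) and $\kappa^2n_0\ge2m_1$,
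$$\mathbb E\,\hat Q(v_ta_t)=\frac2{\kappa^2n_0}\,\mathbb E\sum_{i\in T_t}B(T_t\setminus i)(z_i)\le\hat Q(v_tf^\star)+20\epsilon .$$
Let $e_t=\mathbb E\,\hat Q(\phi(u_t)-\phi(f^\star))$. Smoothness, convexity and $|a_{t,i}-u_{t-1,i}|\le2$ give
$$e_t\le\frac{t-1}{t+1}e_{t-1}+\frac{40\epsilon}{t+1}+\frac8{(t+1)^2}.$$
Multiply by $t(t+1)$ and sum to get
$$e_t\le20\epsilon+8/(t+1).\tag{3}$$

**Step 2: decomposition.** Put $h_t=g_t^\circ$, $r_t=g_t-h_t$ and $d_t=\mathbb E\Delta(g_t)\ge\epsilon$. Let $b_t$ be the mean of $(\omega_t-1)h_t$ given the pool and the past. Then
$$a_t=h_t+\omega_tr_t+b_t+\zeta_t,\tag{4}$$
where $|b_{t,i}|\le1$ and the $\zeta_{t,i}$ are martingale differences with variance at most one.

Let $\bar g$ be any data-dependent mixture of models, and let $\bar h$ be the same mixture of their images $g^\circ$. Let $\varphi_z$ be fixed 1-Lipschitz functions. Symmetrization and contraction with offsets give
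$$\mathbb E\sup\big[\pm(Q-\hat Q)\varphi(\bar h)-2\kappa\Delta(\bar g)\big]\le2\,\mathbb E\sup\big[\hat Q(\sigma(\bar h-f^\star))-\kappa\Delta(\bar g)\big],$$
with suprema over mixtures. The last bracket is affine in the mixture, so Lemma 4 bounds the right side by $2\kappa\epsilon$. Thus
$$\big|\mathbb E(Q-\hat Q)\varphi(\bar h)\big|\le4\kappa\,\mathbb E\Delta(\bar g).\tag{5}$$

Next, condition on the pool and the past, and let $\varsigma_i=\operatorname{sign}b_{t,i}$. Since $\omega_t-1$ has mean zero,
$$\hat Q|b_t|\le\mathbb E\max_g\Big[\hat Q\big(\varsigma(\omega_t-1)(g^\circ-f^\star)\big)-2\kappa\Delta(g)\Big]+2\kappa\,\mathbb E\Delta(g_t).$$
By Jensen's inequality, we may replace $\omega_t-1$ with $\omega_t-\omega_t'$, where $\omega'_t$ is an independent copy. These differences are independent, symmetric and bounded by 2. Apply contraction, average over the pool, and use Lemma 4:
$$\mathbb E\,\hat Q|b_t|\le4\kappa d_t.\tag{6}$$

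**Step 3: closing the induction.** Multiply (4) by $v^\star$. Apply (5) to the first term, Lemma 1 to the second, and (6) to the third. Since $\mathbb E\,Qr_t^2\le Cd_t$,
$$\mathbb E\,\hat Q\big(v^\star(a_t-f^\star)\big)\ge d_t-\epsilon-C\kappa(d_t+\beta_{t-1}).$$
Fix $\kappa$ so that $C\kappa\le\frac14$. We have $u_t=\sum_{s\le t}\lambda_{t,s}a_s$ and $e_t=\mathbb E\,\hat Q(v^\star(u_t-f^\star))+\beta_t$. So (3) gives
$$\frac34\sum_s\lambda_{t,s}d_s+\beta_t\le21\epsilon+\frac8{t+1}+\frac14\sum_s\lambda_{t,s}\beta_{s-1}.$$
Now $\beta_0\le\frac12$ and $\sum_s\lambda_{t,s}/s=2/(t+1)$. By induction on $t$,
$$\frac34\sum_s\lambda_{t,s}d_s+\beta_t\le28\epsilon+\frac{16}{t+1}.\tag{7}$$

**Step 4: population risk.** Let bars denote averages with weights $\lambda_{R,s}$. By (7), $\mathbb E\Delta(\hat f)=\bar d\le C\epsilon$. It remains to bound $\mathbb E\,QD(\hat f)$.

Lemma 1 with $\psi_g=(g-g^\circ)^2$ gives $\mathbb E\,\hat Q(\omega_tr_t)^2\le C(d_t+\beta_{t-1})$. By (4), (6), (7), Jensen's inequality and the orthogonality of martingale differences,
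$$\mathbb E\,\hat Q(u_R-\bar h)^2\le C\sum_s\lambda_{R,s}(d_s+\beta_{s-1})+3\sum_s\lambda_{R,s}^2\le C\epsilon .$$
Then (1) gives $\mathbb E\,\hat QD(\bar h)\le2\beta_R+C\epsilon\le C\epsilon$. Since $D$ is 1-Lipschitz, (5) gives $\mathbb E\,QD(\bar h)\le C\epsilon$. A last use of (1) yields
$$\mathbb E\,QD(\hat f)\le2\,\mathbb E\,QD(\bar h)+\mathbb E\,Q\bar r^2\le C\epsilon.\qquad∎$$

### A.5 Proofs of Theorem 2 and Proposition 1

We may assume that $\epsilon$ is below a small constant. For Proposition 1, run Algorithm 2 with $\eta=\epsilon$ and $n_0=m$, and replace Algorithm 1 with one call to $A$.

**Dummies.** Suppose real examples have mass $\rho>0$. Then $k$ draws contain $k'\sim\mathrm{Bin}(k,\rho)$ of them, and the excess loss is at most $\rho\,\mathbb E[2\epsilon m/(k'+1)]\le2\epsilon m/k$. So deleting dummies gives an $(m,2\epsilon)$-learner on $\mathcal Z\cup\{\bot\}$, which is proper if $A$ is. Algorithm 1 is run with these parameters.

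**One phase.** Fix $\nu$, condition on the earlier phases, and let $f\in\mathcal F$ minimize the CVaR. Since $0\le\Psi''\le\Psi'$, we have $\phi'\in[e^{-\eta},1]$ and $0\le\phi''\le\eta$ on $[0,1]$. Hence $\phi$ is admissible.

The survivors are i.i.d. from $Q=(wP+\alpha\delta_\bot)/(Pw+\alpha)$. There are fewer than $n_0$ with probability at most $e^{-n_0/4}\le4\epsilon$. Therefore, for some $\epsilon'=C\epsilon$,
$$\mathbb E\,Q\phi(f_j)\le Q\phi(f)+\epsilon'/2 .$$
For Theorem 2 this is Theorem 1. For Proposition 1 it follows from Assumption 1 and $|\phi'-1|\le\epsilon$.

Multiply by $\eta(Pw+\alpha)$. Use convexity with $\Psi'(G_{j-1}+\eta(f-\nu))\ge w/2$, and then $0\le\Psi'\le1$:
$$\begin{aligned}\mathbb E\,P\Psi(G_j)&\le P\Psi\big(G_{j-1}+\eta(f-\nu)\big)+\tfrac12\eta\epsilon'(Pw+\alpha)\\&\le P\Psi\big(G_{j-1}+\eta(f+\epsilon'-\nu)\big)+\eta\epsilon'\alpha\\&\le P\Psi(G_{j-1})+\eta P(f+\epsilon'-\nu)_++\eta\epsilon'\alpha .\end{aligned}$$

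**All phases.** We have $\Psi(0)\le\alpha$ and
$$\Psi(G_L)\ge\big(G_L-\log\tfrac1\alpha\big)_+\ge\eta L(\bar f_\nu-\nu-\epsilon)_+.$$
Summing over phases gives
$$\mathbb EV_\nu\le\nu+\tfrac1\alpha P(f+\epsilon'-\nu)_++2\epsilon+\epsilon' .$$
For some grid point, $\nu-\epsilon'$ lies within $\epsilon$ above the optimal threshold for $f$. For this point, $\mathbb EV_\nu\le\mathbb C^\alpha[f]+C\epsilon$.

**Selection.** The variable averaged in $V_\nu$ lies in $[0,1/\alpha]$ and has variance at most $V_\nu/\alpha$. By Bernstein's inequality, all estimates have error at most $\epsilon(1+V_\nu)$ with probability $1-\epsilon$. Since $\min_\nu V_\nu\le3$, the selected value is then at most $\min_\nu V_\nu+C\epsilon$. Also $\mathbb C^\alpha[\bar f_\nu]\le\min\{1,V_\nu\}$, which proves the excess bound.

The number of examples is $O\big(Ln_0/\alpha+\log(2/\epsilon)/(\alpha\epsilon^2)\big)$. Both stated bounds follow from $1/\epsilon\le m$. Bag-CVaR makes $O(RL/\epsilon)$ calls to $A$. ∎

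### A.6 Proof of Theorem 3

Put $\lambda=K\epsilon$ and $\epsilon_k=\epsilon\sqrt{m/k}$. Both constructions use $P=(1-2\alpha)\delta_o+2\alpha P_0$, where $o$ is an easy example.

Draw $z,z'\sim P_0$ independently. The one with the larger loss has law at most $P/\alpha$, so
$$\mathbb C^\alpha[f]\ge\mathbb E\max\{f(z),f(z')\}=\mathbb Ef(z)+\tfrac12\mathbb E|f(z)-f(z')|.\tag{8}$$
For $Y$ independent of $\sigma$, symmetry and Khintchine's inequality give
$$\tfrac12\mathbb E|Y+\langle c,\sigma\rangle|\ge\|c\|_2/3.\tag{9}$$

#### (a) Proper learners

Set
$$\varrho=\frac1{8K},\qquad r=\lfloor\varrho\epsilon m/4\rfloor,\qquad M=2\lceil\epsilon^{-2}\rceil,\qquad s^2=\frac{c_0\epsilon}{\log M},$$
where $c_0$ is a small universal constant.

**The problem.** Each cell $x\in[r]$ contains *rare* examples $(x,y)$ with $y\in[M]$, and *ordinary* examples $(x,\sigma)$ with $\sigma\in\{\pm1\}^M$. On ordinary examples, let $\xi_y=\frac12(\sigma_y-\frac1M\sum_{y'}\sigma_{y'})$. Elsewhere let $\xi_y=0$. The class $\mathcal G=\mathcal H$ has three kinds of model.

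- The *flat* model has loss $0$ on $o$ and $\frac12$ elsewhere.
- A *loud* model chooses $y_x$ in each cell. To the flat loss it adds $\lambda$ everywhere, and $s\xi_{y_x}$ in cell $x$.
- A *quiet* model makes one of two choices in each cell $x$. It may choose $y_x$ and add $\varrho s\xi_{y_x}$ to the flat loss. Or it may *abstain*: choose $R_x\subset[M]$ of size $M/2$ and add $\frac12$ on the rare examples $(x,y)$ with $y\in R_x$.

**The learner.** Let $\mu_{xy}=Q(\xi_y\mathbf 1\{\text{cell }x\})$ and $\Gamma=s\sum_x\max_y(-\mu_{xy})\ge0$. Relative to the flat model, the best average loss is at least $\min\{-\varrho\Gamma,\lambda-\Gamma\}$.

The learner computes empirical versions $\hat\mu$ and $\hat\Gamma$ from its first $\lceil k/2\rceil$ examples. If $k<\varrho^2m$ or $\hat\Gamma>\lambda$, it returns an empirically best loud model. Otherwise it returns a quiet model. It lets $R_x$ be the half of $[M]$ with the smallest $\hat\mu_{xy}$. If the remaining examples include a rare $(x,y)$ with $y\in R_x$, it chooses such a $y$. If not, it abstains with $R_x$.

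Let $E=s\sum_x\max_y|\hat\mu_{xy}-\mu_{xy}|$. Symmetrization and the finite-class maximal inequality bound the mean of the $x$-th maximum by $C\sqrt{Q(\text{cell }x)\log M/k}$. By Cauchy–Schwarz,
$$\mathbb EE\le Cs\sqrt{r\log M/k}\le\epsilon_k/8 .$$
There are three cases.

- If $k<\varrho^2m$, the excess is at most $\lambda+2E$, and $\lambda\le\epsilon_k/8$.
- If $\hat\Gamma>\lambda$, then $\Gamma\ge\lambda-E$, so the excess is at most $\varrho\lambda+3E$.
- In the quiet case, $\sum_y\hat\mu_{xy}=0$ implies $\hat\mu_{xy}\le\max_{y'}(-\hat\mu_{xy'})$ for $y\in R_x$. So the chosen patterns add at most $\varrho(\lambda+E)$. If the rare examples indexed by $R_x$ have mass $q_x$, abstention adds $\frac12q_x(1-q_x)^{\lfloor k/2\rfloor}\le1/k$ in expectation. Since $\Gamma\le\lambda+E$, the conditional expected excess is at most $2\varrho\lambda+2E+r/k$.

We have $\varrho\lambda=\epsilon/8$, and $r/k\le\epsilon_k/4$ for $k\ge\varrho^2m$. So the expected excess is at most $\epsilon_k$ for all $k\le m$.

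**The lower bound.** Under $P_0$ the cell is uniform, the example is rare with probability $\lambda$, and $y$ or $\sigma$ is uniform. The flat model has CVaR $\frac12$, but the learner never returns it.

Let $Y_x$ be the set of rare labels observed in cell $x$. Consider a sampler's ensemble. Let $a$ be its weight on loud models and $b_x$ its weight on abstention in cell $x$. Let $c_x\in\mathbb R_{\ge0}^M$ hold its coefficients of $\xi$ in that cell, so $\|c_x\|_1\le s$. Let $\tilde c_x$ be $c_x$ minus its coordinate mean. By (8) and (9), the excess CVaR is at least the average over $x$ of
$$a\lambda+b_x\lambda/4+\|\tilde c_x\|_2/12.\tag{10}$$

Put $y_0=(\varrho s/\lambda)^2\le\varrho M/4$, and suppose $|Y_x|\le y_0$. If $a+b_x\ge\frac12$, then (10) is at least $\lambda/8$. Otherwise $c_x$ has mass at least $\varrho s/2$ on $Y_x$, because returned quiet models use only observed labels. Then $\tilde c_x$ sums to at least $\varrho s/4$ on $Y_x$, so $\|\tilde c_x\|_2\ge\lambda/4$. In both cases (10) is at least $\lambda/48$.

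Finally, $\mathbb E|Y_x|\le2\alpha n\lambda/r\le y_0/2$ for $n\le c_Km/(\alpha\epsilon\log\frac1\epsilon)$. By Markov's inequality, the expected excess is at least $\lambda/96$. ∎

#### (b) Improper learners

**The problem.** Let $\mathbb F$ be a field of even order $q$, and let $\chi:\mathbb F\to\{\pm1\}$ be balanced. We will take $N$ and $q$ large.

An example other than $o$ is $z=(i,a)$. It has an index $i\in[N]$ and a pair $a_j=(a_j',a_j'')\in\mathbb F^2$ for every $j\ne i$. Call $y=(j,b)$ with $j\ne i$ *linked* to $z$ if $a_j''+b_i''=a_j'b_i'$. In that case put
$$\tau(y,z)=\operatorname{sign}(i-j)\,\chi(a'_j+b'_i)=-\tau(z,y).$$
Identical examples are also linked, with $\tau=0$. A *world* is a pairwise linked family $W=(z_1,\dots,z_N)$ in which $z_i$ has index $i$.

All models have loss zero on $o$. The class $\mathcal H$ has one model $h_W$ per world, with loss $\frac14$ on $W$ and $1$ on other examples.

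In addition, $\mathcal G$ contains every list $T$ of at most $m$ examples other than $o$. To evaluate $T$ at $z$, consider matchings of linked pairs in the multiset $T+z$. An unmatched example costs $1$. Each member of a pair with indices $i,j$ costs $\frac14+\frac12\pi_{ij}$, where
$$\pi_{ij}=\min\Big\{1,\tfrac\epsilon4\sqrt{m|i-j|/N}\Big\}.$$
Choose a minimum-cost matching uniformly at random. Charge $z$ its cost, plus $\frac14\tau(y,z)$ if it is matched to $y$. The loss is the expected charge, which lies in $[0,1]$.

**The learner.** It outputs its examples other than $o$. Among $k+1$ examples, the leave-one-out losses sum to the minimum matching cost, because the $\tau$ terms cancel in pairs. For any $W$, sort the examples belonging to $W$ by index and match neighbours. By Cauchy–Schwarz, this costs at most the total loss of $h_W$ plus $\frac\epsilon4\sqrt{m(k+1)}+\frac34$. By exchangeability and $\epsilon\sqrt m\ge1$, the expected excess is at most $\epsilon_k$.

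**The lower bound.** Draw $W$ uniformly and let $P_0$ be uniform on $W$. The optimal CVaR is at most $\frac14$. Condition on the sample and on the algorithm's ensemble, and let $I$ be the set of observed indices.

For $i\notin I$, the pairs $a_j$ of $z_i$ are independent. They are uniform on a known line if $j\in I$, and uniform on $\mathbb F^2$ otherwise. Call $(j,b)$ *genuine for $i$* if $j\in I$ and $b_i$ is the corresponding pair of $z_j$.

Genuine examples are always linked to $z_i$. Any other fixed example is linked to it with probability at most $1/q$, since distinct lines share at most one point. Likewise, $z_i$ belongs to any fixed world with probability at most $1/q$. So, up to an expected absolute error of $m/q$, the ensemble's loss at $z_i$ is
$$\frac14+\frac34\Big(1-\sum_{j\in I}c_{ij}\Big)+\sum_{j\in I}c_{ij}\Big(\frac{\pi_{ij}}2+\frac{\sigma_{ij}}4\Big).$$
Here $c_{ij}$ is the probability of being matched to index $j$ when exactly the genuine examples are linked to $z_i$. It is fixed by our conditioning. The values $\sigma_{ij}=\tau(z_j,z_i)$, for $i\notin I$ and $j\in I$, are independent uniform signs.

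Two uniform test indices are distinct and unobserved except with probability $(2n+1)/N$. By (8) and (9), the expected excess CVaR is at least
$$\mathbb E\Big[\frac34\Big(1-\sum_jc_{ij}\Big)+\frac12\sum_jc_{ij}\pi_{ij}+\frac{\|c_i\|_2}{12}\Big]-O\Big(\frac{n+1}N+\frac mq\Big),$$
where $i$ is uniform and we set $c_i=0$ for $i\in I$.

Let $I_i=\{j\in I\setminus\{i\}:\pi_{ij}<\lambda\}$, and suppose $|I_i|\le\lambda^{-2}$. If $c_i$ has mass at most $\frac12$ on $I_i$, the first two terms sum to at least $\lambda/4$. Otherwise $\|c_i\|_2\ge\lambda/2$. In both cases the bracket is at least $\lambda/24$.

The condition $\pi_{ij}<\lambda$ requires $|i-j|<16K^2N/m$. Hence $\mathbb E|I_i|\le64K^2\alpha n/m\le\frac12\lambda^{-2}$ for $n\le m/(128K^4\alpha\epsilon^2)$. By Markov's inequality, the bracket has mean at least $\lambda/48$. For large $N$ and $q$, the expected excess is at least $\lambda/96$ on average over $W$, and therefore for some $W$. ∎
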